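# Remote Control of Linear Systems under Asynchronous Denial-of-Service: The Minimal Prediction Horizon up to an Additive Constant

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider a remote controller that sends input sequences to an actuator buffer. The sensor and actuator channels suffer separate Denial-of-Service (DoS) attacks, only a noisy output is measured, and no packet is acknowledged. For a controllable, observable, exponentially unstable linear process, a generic transmission period and known DoS bounds, we determine up to an additive constant the shortest prediction horizon with which some deterministic causal controller achieves stability. The leading term does not depend on the process. It is the largest lag that the attacker can maintain forever between a received measurement and the next delivered control packet. We compute it under frequency and duration constraints, assuming for the lower bound that the chattering bounds are not too small. It follows that a buffer size independent of the chattering bounds exists if and only if the DoS loads of the two channels, each below one, sum to at most one.

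## 1. Introduction

A feedback loop closed over a network can be attacked simply by suppressing its packets. For such Denial-of-Service (DoS) attacks, a basic design question is how much DoS an architecture can withstand when its controller is chosen in the best possible way.

De Persis and Tesi (2015) described DoS through bounds on its frequency and duration. For a controller co-located with the actuator, Feng and Tesi (2017a) found the exact limit in that model. A remote controller is usually protected by sending a sequence of future inputs to a buffer (Bemporad, 1998; Quevedo and Nešić, 2011). Feng and Tesi (2017b) gave a sufficient prediction horizon for this architecture, when the full state is measured and the two channels fail together. They left open the cases of partial state measurements and of channels attacked independently.

Later work has addressed parts of these questions. Liu et al. (2021) combine deadbeat control with output feedback, for channels that fail together. Peng et al. (2020) give sufficient conditions for event-triggered control under asynchronous DoS. For random losses and delays, Quevedo and Jurado (2013) analyze buffered control without acknowledgments, and Palmisano et al. (2023) design a predictive controller whose packets span the worst delay of the actuator channel. These works analyze particular controllers. We know of no earlier result that says how long the horizon must be under asynchronous DoS.

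This paper treats the two open cases together. We assume a controllable, observable, exponentially unstable linear process, a generic transmission period and known DoS bounds. The contribution is threefold.

First, for a broad class of loss models, we show that the minimal horizon equals a combinatorial quantity of the network, up to a constant independent of the loss model (Theorem 1). The lower bound covers nonlinear and time-varying controllers with unlimited memory. The upper bound uses only raw output samples.

Second, we evaluate the minimal horizon under frequency and duration constraints (Theorem 2; the lower bound requires mild conditions on the chattering bounds). There is a transition when the two DoS loads sum to one. Up to that value, a short fixed buffer suffices. Beyond it, the necessary buffer grows linearly as the admissible bursts are scaled up.

Third, we identify the cause of this gap with respect to co-location. The controller cannot ensure that a correction is applied exactly once. One persistent bit in the actuator removes the difficulty (Proposition 3).

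### 1.1 Notation

We write $\|\cdot\|$ for the Euclidean norm, and $|\cdot|$ for the modulus of a number or the measure of a set. A *run* is a set of consecutive transmission attempts that all fail on a given channel.

## 2. Framework and paper outline

### 2.1 Process dynamics and network

Consider
$$
\dot x=Ax+Bu+d,\qquad y=Cx+v, \tag{1}
$$
where $x\in\mathbb R^n$, $u\in\mathbb R^m$, and $w=(d,v)$ collects disturbance and noise.

Transmissions are attempted at the times $t_k=k\Delta$, $k\ge0$, and we call $k$ a *slot*. In slot $k$, the sensor first sends $y(t_k)$. The controller then sends a packet $U_k=(U_{k,0},\dots,U_{k,h-1})$ of $h$ inputs. We set $\sigma_k=1$ if the measurement arrives and $\theta_k=1$ if the packet arrives, and set them to zero otherwise. The pair $(\sigma_k,\theta_k)$ is the *type* of the slot, and the sequence of types is a *pattern*.

The actuator is that of Feng and Tesi (2017b). Its sampling period is $\delta=\Delta/b$, with $b$ a positive integer. Before the first delivery, $u=0$. Afterwards, if $U_k$ is the last packet delivered by time $t$, then
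$$
u(t)=U_{k,j},\qquad j=\min\{\lfloor (t-t_k)/\delta\rfloor,\;h-1\}. \tag{2}
$$
Thus each delivery overwrites the buffer, and the last entry is held. The *prediction horizon* is $h\delta$.

**Assumption 1.** $(A,B)$ is controllable, $(C,A)$ is observable, and $A$ has an eigenvalue $\lambda$ with positive real part.

Put $\mu=e^{\Delta\operatorname{Re}\lambda}>1$, and let $L_0$ be the least positive integer such that
$$
\mu^{L_0}(\mu-1)^2>8. \tag{3}
$$

**Assumption 2.** No two distinct eigenvalues of $A$ differ by a rational multiple of $2\pi\mathrm i/\Delta$. Moreover, for every $j\geq1$,
$$
G_j:=\int_{j\Delta-\delta}^{j\Delta}Ce^{At}B\,dt\neq0 .
$$

Let $A_\delta=e^{A\delta}$ and $B_\delta=\int_0^\delta e^{At}B\,dt$. Sampling with period $t$ preserves controllability and observability if no two distinct eigenvalues differ by an integer multiple of $2\pi \mathrm i/t$ (Kalman et al., 1963). Hence $(C,e^{Ar\Delta})$ is observable for every integer $r\geq1$, and $(A_\delta,B_\delta)$ is controllable. We denote the controllability index of the latter pair by $\nu\le n$.

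**Remark 1.** Given Assumption 1 and $b$, Assumption 2 holds for all but countably many $\Delta$. This is clear for the eigenvalue condition. Each $G_j$ is analytic in $\Delta$, and its Taylor coefficient of order $r+1$ is a positive multiple of $CA^rB$. These matrices are not all zero, so $G_j$ has at most countably many zeros.

### 2.2 Control objective

A *controller* is any sequence of maps that produce $U_k$ from $(\sigma_j,\sigma_jy(t_j))_{j\le k}$. It does not observe the $\theta_j$.

A controller *stabilizes* (1) under a set of patterns if, for each of these patterns, each initial state and each bounded $w$, the state and the packets are bounded, and tend to zero whenever $w$ does. The controller may depend on the set of patterns. Our objective is to find the least buffer size $h^*$ for which a stabilizing controller exists.

### 2.3 Denial-of-Service: Assumptions

We use two descriptions of the attacker. In the first, a nonempty set $\mathcal D$ of patterns is called a *regular model* if:

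- it is closed in the product topology and invariant under deletion of the first slot;
- each of its patterns has infinitely many successes on each channel;
- it is invariant under turning a failure into a success, and under inserting a slot of type $(1,1)$.

Bounds on consecutive losses, bounds on losses per window, and budgets shared between the channels all give regular models, provided that they exclude permanent outages.

The second description is that of De Persis and Tesi (2015), applied to each channel. Index 1 denotes the sensor channel and index 2 the actuator channel. A DoS signal is a finite or countable family of intervals $\{t\}\cup[t,t+\ell[$ with $\ell\geq 0$. A transmission fails exactly when its time lies in one of these intervals. On channel $i$, let $n_i(t',t)$ count the intervals that start in $[t',t[$, and let $\Xi_i(t',t)$ be the part of $[t',t]$ under DoS.

**Assumption 3** (*frequency and duration*). For $i=1,2$ and all $t\ge t'\ge0$,
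$$
n_i(t',t)\le\eta_i+\frac{t-t'}{\tau_i},\qquad |\Xi_i(t',t)|\le\kappa_i+\frac{t-t'}{T_i}. \tag{4}
$$
Here $\eta_i,\kappa_i\ge0$ are the *chattering bounds*, $\tau_i$ and $T_i$ are positive reals, and the *loads* satisfy
$$
\rho_i:=\frac1{T_i}+\frac{\Delta}{\tau_i}<1 .
$$

We write $Q_i=(\kappa_i+\eta_i\Delta)/(1-\rho_i)$. No relation between the two DoS signals is assumed.

### 2.4 Previous work and paper outline

Suppose that $C=I$ and that a single DoS signal, with parameters $\rho$ and $Q$, acts on both channels. For $\rho<1$ and $\delta$ small enough, Feng and Tesi (2017b) prove stability when
$$
h\delta>\frac{\omega_2}{\omega_1+\omega_2}(Q+\Delta), \tag{5}
$$
where $\omega_1$ and $\omega_2$ are decay and growth rates of a Lyapunov function. In that setting every received measurement is followed at once by a delivered packet. With separate attacks this may never happen, which suggests the following notion.

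**Definition 1.** An *$L$-relay* is a pair of slots $(s,a)$ with $\sigma_s=\theta_a=1$ and $s\le a\le s+L$.

We show that the horizon must be about $L\Delta$, where $L$ is the least lag at which relays are unavoidable. Under Assumption 3, the relevant time is
$$
H:=\max_{p,q\ge0}\ \min\{\varphi_1(p)-q,\ \varphi_2(q)-p\}, \tag{6}
$$
where
$$
\varphi_i(p):=\frac{\min\{\kappa_i,p/T_i\}+\Delta\min\{\eta_i,p/\tau_i\}}{1-\rho_i}.
$$
The maximum exists because the $\varphi_i$ are continuous and bounded. Taking $p=q=0$ shows that $H\geq 0$.

Informally, $\varphi_i(p)$ is the longest outage that can be repeated on channel $i$ with pauses of length $p$. The attacker opens only the sensor channel for a time $p$, closes both for a time $H$, and then opens only the actuator channel for a time $q$.

Section 3 constructs the controller. Section 4 analyzes it and proves the converse. Section 5 gives an example.

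## 3. Remote control architecture

Let Assumptions 1 and 2 hold. Fix integers $L\ge0$, $N\ge1$ and
$$
h\ge bL+\nu+1. \tag{7}
$$
Let $\mathcal P(L,N)$ be the set of patterns in which every $N$ consecutive slots contain an $L$-relay.

The controller works in *epochs*. Each epoch consists of a listening phase of $N_o$ slots and an action phase of $N_a=N+\lceil h/b\rceil$ slots. The construction will ensure that the buffer is empty at the start of each epoch, meaning that it outputs zero until the next delivery.

### 3.1 Listening

In this phase all packets are zero. Van der Waerden's theorem (1927) states that every coloring of a sufficiently long integer interval with $N$ colors contains a monochromatic arithmetic progression of $n$ terms.

For a pattern in $\mathcal P(L,N)$, color each slot by the waiting time until a sensor success, which lies in $\{0,\dots,N-1\}$. Shifting a monochromatic progression by its color gives a progression of successes. We can therefore fix $N_o$ so that the sensor successes of every listening phase contain a progression of $n$ terms.

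Since $(C,e^{Ar\Delta})$ is observable for all $r\geq 1$, the received samples determine the state when $w=0$. Let $z$ be the least-squares estimate of the state at the end of the phase.

This use of van der Waerden's theorem follows Babaali and Egerstedt (2005). See Jungers et al. (2016) for observability under losses in general.

### 3.2 Plans

We now count time and slots from the start of the action phase. Suppose for the moment that a sensor success in slot $k$ reveals $\theta_0,\dots,\theta_{k-1}$.

A *plan* is a finitely supported sequence $\pi=(\pi_i)_{i\ge0}$, where $\pi_i$ is an input for the interval $[i\delta,(i+1)\delta[$. Its *residual* is
$$
R(\pi)=z+\sum_{i\geq0}A_\delta^{-i-1}B_\delta\pi_i .
$$
If $R(\pi)=0$, the plan steers the undisturbed process from $z$ to the origin. By controllability, there is a linear map $D_k$ from $\mathbb R^n$ to the plans supported on $b(k+L)\le i<b(k+L)+\nu$ such that $R(\pi+D_kr)=R(\pi)-r$.

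Starting from $\pi^{-1}=\beta^0=0$, define
$$
\pi^k=\begin{cases}\beta^k+D_kR(\beta^k),&\sigma_k=1,\ k<N,\\ \pi^{k-1},&\text{otherwise,}\end{cases}
\qquad
\beta^{k+1}_i=\begin{cases}\pi^k_i,&\theta_k=1,\ i\ge bk,\\ \beta^k_i,&\text{otherwise.}\end{cases} \tag{8}
$$
The packet for slot $k$ is $(\pi^k_{bk},\dots,\pi^k_{bk+h-1})$.

By induction and (7), the plans $\pi^k$ and $\beta^{k+1}$ vanish for $i\ge b\min\{k,N-1\}+h-1$. Each packet therefore contains the whole remainder of its plan and ends with a zero. It follows that $\beta^k$ is the input that would be applied if nothing were delivered from slot $k$ on. The buffer is empty at the end of the phase, and the input actually applied is $\beta^{N_a}$.

A new plan leaves the buffered input unchanged for $L$ slots. This is a form of the consistency requirement used in networked predictive control (Grüne et al., 2009).

**Lemma 1.** *If slots $0,\dots,N-1$ contain an $L$-relay, then $R(\beta^{N_a})=0$.*

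*Proof.* Choose such a relay $(s,a)$ with $a-s$ minimal. There is no sensor success in $]s,a]$ and no delivery in $[s,a[$. Hence $\pi^a=\pi^s$ and $\beta^a=\beta^s$.

The plan $\pi^s$ has zero residual. It agrees with $\beta^s$ for $i<b(s+L)$, and hence for $i<ba$. Thus $\beta^{a+1}=\pi^a$ and $R(\beta^{a+1})=0$. From then on, every branch of (8) returns this same plan. ∎

### 3.3 Recovering acknowledgments from the output

To learn which packets arrived, the controller marks them. For $k<N$, it adds a vector $\varepsilon\chi_k$ to the first entry of packet $k$. Since $h\geq2$, this mark acts only on $[t_k,t_k+\delta[$, and it does so exactly when $\theta_k=1$. The recursion (8) ignores the marks.

Detecting losses through the input was proposed by Epstein et al. (2006), and Sahai and Mitter (2006) signal through the process. Here the marks must be small, and a single output sample must reveal the whole delivery history.

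For $\sigma,\theta\in\{0,1\}^k$, let $Y_k(\sigma,\theta)$ be the output at $t_k$ produced by the marked packets, from the initial state $z$ and with $w=0$. Then
$$
Y_k(\sigma,\theta)=Y_k^0(\sigma,\theta)+\varepsilon\sum_{j<k}\theta_jG_{k-j}\chi_j, \tag{9}
$$
where $Y^0_k$ does not depend on $\varepsilon$.

**Lemma 2.** *There exist $\chi_0,\dots,\chi_{N-1}\in\mathbb R^m$ and $\gamma_0>0$ with the following property. For every $z$ and every $\bar\varepsilon>0$, some $\varepsilon\in[0,\bar\varepsilon\|z\|]$ satisfies*
$$
\|Y_k(\sigma,\theta)-Y_k(\sigma,\theta')\|\ge\gamma_0\bar\varepsilon\|z\| \tag{10}
$$
*for all $k<N$ and all $\sigma,\theta,\theta'\in\{0,1\}^k$ with $\theta\ne\theta'$.*

*Proof.* By Assumption 2, each equation $\sum_{j<k}(\theta_j-\theta'_j)G_{k-j}\chi_j=0$ defines a proper subspace of $\mathbb R^{mN}$. Choose $(\chi_j)$ outside these finitely many subspaces.

Every difference in (10) now has the form $a+\varepsilon g$ with $\|g\|\ge g_0$, where $g_0>0$ does not depend on $z$. Let $E\ge1$ bound the number of differences, and put $\gamma_0=g_0/(2E)$.

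The case $z=0$ is trivial. Otherwise, consider the $E+1$ values $\varepsilon=j\bar\varepsilon\|z\|/E$, $j=0,\dots,E$. By the triangle inequality, each difference violates (10) for at most one of them. At least one value is therefore suitable for all differences. ∎

The controller is now defined as follows. At the start of the action phase it selects $\varepsilon$ by Lemma 2. At a sensor success $k<N$, it finds a vector $\hat\theta\in\{0,1\}^k$ minimizing $\|y(t_k)-Y_k(\sigma,\hat\theta)\|$. It then adopts the plan $\pi^k$ given by (8) for the history $\hat\theta$. In all other slots it keeps its current plan. In every slot it sends the corresponding packet, with its mark if $k<N$.

The support bounds of Section 3.2 hold for every guessed history. The buffer is therefore empty at the end of the epoch even if some guesses are wrong.

## 4. Main result

We first relate Assumption 3 to relays. We then study the loop when the horizon covers the relay lag and when it does not.

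### 4.1 Key lemmas

**Lemma 3.** *Let $L$ be an integer with $L\Delta>H$. There is an $N$ such that every pattern allowed by Assumption 3 belongs to $\mathcal P(L,N)$.*

*Proof.* See Appendix A. ∎

**Lemma 4.** *Fix a channel $i$ with $\eta_i\ge3$ and $\kappa_i\ge3\Delta$. Suppose that a set of failures is divided into successive groups, separated by at least $o$ successes. Suppose also that each group consists of at most two runs and has at most $\ell$ failures. If*
$$
o\Delta\ge3\max\{\tau_i,T_i\Delta\},\qquad \ell\Delta\le\varphi_i(o\Delta)-\frac{6\Delta}{1-\rho_i},
$$
*then some DoS signal satisfying (4) produces exactly these failures.*

*Proof.* See Appendix B. ∎

### 4.2 Closed-loop behavior when the horizon covers the lag

**Proposition 1.** *Under Assumptions 1 and 2 and condition (7), the controller of Section 3, with a suitable $\bar\varepsilon$, stabilizes (1) under $\mathcal P(L,N)$.*

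*More precisely, let $x^-$ and $x^+$ be the states at the start and the end of an epoch, and let $W$ be the supremum of $\|w\|$ over the epoch. There is a constant $c$, independent of the epoch and the pattern, such that*
$$
\|x^+\|\le\tfrac12\|x^-\|+cW. \tag{11}
$$
*Within the epoch, the state and the packets are bounded by $c(\|x^-\|+W)$.*

*Proof.* Let $x^\circ$ be the state at the start of the action phase. The listening phase has finitely many possible sets of sampling times, and each determines the state. Hence, for some $c_1>0$,
$$
\|z-x^\circ\|\le c_1W,\qquad \|z\|\le c_1(\|x^-\|+W).
$$

Compare the true process, started at $x^\circ$, with the undisturbed process, started at $z$ and driven by the same input. Throughout the action phase their states and outputs differ by at most $c_2W$, where $c_2$ does not depend on the input. The marks contribute at most $c_3\varepsilon$ to the final state, for some $c_3>0$. None of these constants depends on $\bar\varepsilon$, so we may set $\bar\varepsilon=1/(2c_1c_3)$.

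Every possible plan is one of finitely many linear functions of $z$, and $\varepsilon\le\bar\varepsilon\|z\|$. All packets are therefore bounded by a constant times $\|z\|$, whatever the guesses. This proves the bound within the epoch.

Suppose that $\gamma_0\bar\varepsilon\|z\|>2c_2W$. We show by induction that all guesses are correct. If they are correct before a sensor success $k<N$, then
$$
\|y(t_k)-Y_k(\sigma,\theta)\|\le c_2W
$$
for the true history $\theta$. By (10), every other history gives a larger error. Thus $\hat\theta=\theta$.

The applied input is consequently $\beta^{N_a}$ plus the delivered marks. Lemma 1 gives
$$
\|x^+\|\le c_3\bar\varepsilon\|z\|+c_2W\le\tfrac12\|x^-\|+(\tfrac12+c_2)W .
$$

Suppose instead that $\gamma_0\bar\varepsilon\|z\|\le2c_2W$. Then $z$, $x^\circ$ and all packets are bounded by a constant times $W$, and so is $x^+$.

This proves (11). Iterating over the epochs gives boundedness for bounded $w$, and convergence when $w\to0$. ∎

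### 4.3 Closed-loop behavior when the horizon does not cover the lag

Consider a pattern $\omega$ with no $L$-relay, where $L\geq1$. It has no slot of type $(1,1)$. Call a slot $s$ *critical* if $\sigma_s=1$ and the next success, on either channel, is a delivery. A critical slot has type $(1,0)$ and is followed by at least $L$ slots of type $(0,0)$.

A *variation* of $\omega$ is obtained by applying any of the following operations at each critical slot $s$:

- **(a)** inserting slots of type $(1,1)$ immediately before $s$ (if infinitely many are inserted, the rest of $\omega$ is dropped);
- **(b)** setting $\theta_s=1$;
- **(c)** setting $\theta_{s+L}=1$.

All three operations add successful transmissions. The attacker profits from the controller's uncertainty about whether they have occurred.

Let $\psi\neq0$ be a complex row vector with $\psi A=\lambda\psi$.

**Proposition 2.** *Let Assumption 1 hold, $L\ge L_0$ and $h\le bL+1$. Let $\omega$ have no $L$-relay, infinitely many successes on each channel, and $\sigma_0=1$. Take $w=0$ and $\psi x(0)\ne0$.*

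*For every controller, there is a variation of $\omega$ along which $\|x(t_k)\|+\|U_k\|$ is unbounded. Moreover, the state alone admits no bound that is uniform over the variations.*

*Proof.* **Step 1: a coordinate that includes the buffer.** Let $\bar u_k(t)$ be the input at time $t_k+t$ if nothing is delivered from slot $k$ on. Let $\hat u_k(t)$ be the input at that time if $U_k$ is the last packet delivered. Since $(h-1)\delta\le L\Delta$, both functions are constant for $t\ge L\Delta$. Define
$$
\xi_k=\psi x(t_k)+\int_0^\infty e^{-\lambda t}\psi B\bar u_k(t)\,dt,
$$
$$
J_k(r)=\int_0^{r\Delta}e^{-\lambda t}\psi B\big(\hat u_k(t)-\bar u_k(t)\big)\,dt .
$$
Variation of constants gives
$$
\xi_{k+1}=e^{\lambda\Delta}\big(\xi_k+\theta_kJ_k(\infty)\big). \tag{12}
$$

We build the variation from left to right. A slot $k$ is a *decision slot* if the next unused slot of $\omega$ is critical. At a decision slot $\sigma_k=1$ whichever operations we choose, so $U_k$ is already determined.

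Since $\sigma_0=1$, nothing is delivered before the first decision slot. There we have $\xi_k=e^{\lambda t_k}\psi x(0)\ne0$. We show that $|\xi|$ can be multiplied by at least a fixed factor larger than one from each decision slot to the next. Put $\varepsilon_0=(\mu-1)/(2\mu)$.

**Step 2: a packet with a small effect is delivered.** If $|J_k(\infty)|\le\varepsilon_0|\xi_k|$, insert a slot of type $(1,1)$. Then $k+1$ is again a decision slot, and (12) gives
$$
|\xi_{k+1}|\ge\mu(1-\varepsilon_0)|\xi_k|=\frac{\mu+1}{2}\,|\xi_k| .
$$

**Step 3: the fate of any other packet is concealed.** Suppose that $|J_k(\infty)|>\varepsilon_0|\xi_k|$. Let $s$ be the pending critical slot. In $\omega$, let $s+L'$ be the next delivery and $s+M$ the next critical slot. Then $L<L'<M$.

For $r\ge L$, the difference $J_k(r)-J_k(\infty)$ is a constant multiple of $e^{-\lambda r\Delta}$. With $\zeta=e^{-\lambda(L'-L)\Delta}$, this gives
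$$
J_k(L')-\zeta J_k(L)=(1-\zeta)J_k(\infty).
$$
Since $|\zeta|\le1/\mu$, some $r\in\{L,L'\}$ satisfies
$$
|J_k(r)|\ge\tfrac12(1-1/\mu)\,|J_k(\infty)|\ge\varepsilon_0^2|\xi_k|. \tag{13}
$$
Apply (c) if and only if $r=L$. The first delivery after slot $k$ then occurs in slot $k+r$.

Now compare the two continuations with and without (b). Between the critical slots $s$ and $s+M$, all deliveries precede all sensor successes, since otherwise there would be another critical slot between them. The controller therefore has the same information in both continuations whenever a packet is delivered in slots $k+1,\dots,k+M-1$. These packets are consequently identical.

The two inputs thus differ by $\hat u_k-\bar u_k$ on $[t_k,t_{k+r}[$. From $t_{k+r}$ until the next decision slot $k+M$, the inputs and the buffers coincide. Hence the two values of $\xi_{k+M}$ differ by $e^{\lambda M\Delta}J_k(r)$. By (13) and $M\ge L+2$, one of them satisfies
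$$
|\xi_{k+M}|\ge\tfrac12\mu^{L+2}\varepsilon_0^2|\xi_k|=\frac{\mu^L(\mu-1)^2}{8}\,|\xi_k| .
$$
Choose that continuation. The factor exceeds one by (3).

**Step 4: conclusion.** The pattern $\omega$ has infinitely many critical slots, so the construction continues forever, and $|\xi_k|\to\infty$ along the decision slots. Since $|\xi_k|$ is at most a constant times $\|x(t_k)\|+\max_{j<k}\|U_j\|$, the first assertion follows.

For the second assertion, stop modifying $\omega$ at a decision slot $k$. Nothing is then delivered in slots $k,\dots,k+L$. The integral terms in $\xi_{k+L}$ and $\xi_{k+L+1}$ are equal, because the buffered input is by then constant. Therefore
$$
\psi x(t_{k+L+1})-\psi x(t_{k+L})=e^{\lambda L\Delta}(e^{\lambda\Delta}-1)\xi_k ,
$$
which is arbitrarily large for a suitable $k$. ∎

**Remark 2.** The proof never uses the content of the sensor messages. It remains valid if each message carries the full state, the buffer content and the list of all earlier deliveries.

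### 4.4 Stability analysis

For a regular model $\mathcal D$, let $L^*$ be the least integer $L\geq0$ such that every pattern of $\mathcal D$ contains an $L$-relay.

**Theorem 1.** *Let Assumptions 1 and 2 hold, and let $\mathcal D$ be a regular model. Then $L^*$ is finite and $h^*\le bL^*+\nu+1$. If $L^*>L_0$, then*
$$
b(L^*-1)+2\ \le\ h^*\ \le\ bL^*+\nu+1. \tag{14}
$$
*In all cases, $|h^*\delta-L^*\Delta|$ is bounded by a constant independent of $\mathcal D$.*

*Proof.* The set $\mathcal D$ is compact, and each of its patterns contains a relay of some lag. Containing an $L$-relay is an open condition, so $L^*$ is finite.

By compactness again, there is an $N$ such that every pattern of $\mathcal D$ contains an $L^*$-relay within its first $N$ slots. Shift invariance gives $\mathcal D\subseteq\mathcal P(L^*,N)$. Proposition 1 yields the upper bound.

If $L^*>L_0$, put $L=L^*-1$. Some pattern of $\mathcal D$ has no $L$-relay, and after a shift it starts with a sensor success. Each of its variations is a limit of patterns obtained by finitely many insertions of $(1,1)$ slots and removals of failures. All variations therefore belong to $\mathcal D$. Proposition 2 excludes every $h\le bL+1$.

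If $L^*\le L_0$, both $h^*\delta$ and $L^*\Delta$ are at most $L_0\Delta+(\nu+1)\delta$. ∎

**Remark 3.** Suppose that channel $i$ loses at most $N_i\geq1$ consecutive packets. A sensor success is followed by a delivery within $N_2$ slots. Any delivery after slot $N_1$ is preceded by a sensor success within $N_1$ slots. Hence $L^*\le\min\{N_1,N_2\}$.

Equality is attained by repeating one slot of type $(1,0)$, then $\min\{N_1,N_2\}-1$ slots of type $(0,0)$, then one slot of type $(0,1)$. Up to a constant, the buffer must therefore cover the longest outage of the *better* channel, even when that is the sensor channel.

**Theorem 2.** *Let Assumptions 1 and 2 hold, and let $h^*$ refer to the patterns allowed by Assumption 3. Then*
$$
h^*\le b\big(\lfloor H/\Delta\rfloor+1\big)+\nu+1. \tag{15}
$$
*If $\eta_i\ge3$ and $\kappa_i\ge3\Delta$ for $i=1,2$, then*
$$
H-c_0\ \le\ h^*\delta\ \le\ H+\Delta+(\nu+1)\delta, \tag{16}
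$$
*where $c_0$ depends only on $\mu$, $\Delta$, the $\tau_i$ and the $T_i$.*

*More explicitly, under these conditions on $\eta_i$ and $\kappa_i$, put*
$$
\underline L=\Big\lfloor \frac H\Delta-1-\frac6{1-\max_i\rho_i}\Big\rfloor .
$$
*Then $h^*\ge b\underline L+2$ whenever*
$$
\underline L\ge L_0\quad\text{and}\quad(1-\rho_i)H\ge3\max\{\tau_i,T_i\Delta\},\quad i=1,2. \tag{17}
$$

*Proof.* Lemma 3 and Proposition 1, with $L=\lfloor H/\Delta\rfloor+1$, give (15).

Assume (17), and let $(p^*,q^*)$ attain the maximum in (6). Put $p=\lceil p^*/\Delta\rceil$, $q=\lceil q^*/\Delta\rceil$ and $L=\underline L$. Since $H\le\varphi_1(p^*)\le p^*/(1-\rho_1)$, we have
$$
p\Delta\ge3\max\{\tau_1,T_1\Delta\}.
$$
Furthermore,
$$
(L+q)\Delta\le H+q^*-\frac{6\Delta}{1-\rho_1}\le\varphi_1(p\Delta)-\frac{6\Delta}{1-\rho_1}.
$$
The same two inequalities hold for channel 2, with $p$ and $q$ exchanged.

Let $\omega$ repeat $p$ slots of type $(1,0)$, then $L$ slots of type $(0,0)$, then $q$ slots of type $(0,1)$. This pattern has no $L$-relay. In any variation of $\omega$:

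- the sensor failures of one period form a run of length $L+q$, and these runs are separated by at least $p$ successes;
- the actuator failures of one period form at most two runs, with at most $L+p$ failures in total, and these groups are separated by at least $q$ successes.

By Lemma 4, every variation is allowed by Assumption 3. Proposition 2 gives $h^*\ge b\underline L+2$, and hence
$$
h^*\delta\ge H-2\Delta-\frac{6\Delta}{1-\max_i\rho_i}.
$$

If (17) fails, then $H$ is bounded by a constant depending only on $\mu$, $\Delta$, the $\tau_i$ and the $T_i$. Enlarging $c_0$ then makes the lower bound in (16) trivial. ∎

**Corollary 1.** *Let Assumptions 1–3 hold. Fix the $\tau_i$ and $T_i$, and put $\gamma=\rho_1+\rho_2-1$.*

*(i) If $\gamma\le0$, then $H=0$. For every choice of the chattering bounds, there is a stabilizing controller with $h=b+\nu+1$.*

*(ii) If $\gamma>0$, then*
$$
\gamma\min_i\frac{\min\{\kappa_iT_i,\eta_i\tau_i\}}{1-\rho_i}\ \le\ H\ \le\ \gamma\min_i\frac{Q_i}{\rho_i}. \tag{18}
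$$
*For every $h$, stabilization is impossible once all four chattering bounds are large enough.*

*Proof.* We have $\varphi_i(p)\le\min\{\rho_ip/(1-\rho_i),Q_i\}$. At a maximizer $(p,q)$ of (6), put $P=H+p+q$. The inequality $H+q\le\varphi_1(p)$ gives $p\ge(1-\rho_1)P$. Similarly, $q\ge(1-\rho_2)P$. Thus $H\le\gamma P$, which together with (15) proves (i).

If $\gamma>0$, then
$$
Q_1\ge H+q\ge H+(1-\rho_2)H/\gamma=\rho_1H/\gamma,
$$
and symmetrically for $Q_2$. This is the upper bound in (18).

For the lower bound, let $P$ now denote the minimum on the left of (18). Take $p=(1-\rho_1)P$ and $q=(1-\rho_2)P$. Then $\varphi_1(p)=\rho_1P$ and $\varphi_2(q)=\rho_2P$, so both terms in (6) equal $\gamma P$. The last assertion follows from (16). ∎

**Remark 4.** The bounds in (18) coincide when $\kappa_iT_i=\eta_i\tau_i$ on both channels. In that case, under the hypotheses of (16),
$$
h^*\delta=\max\{\rho_1+\rho_2-1,\,0\}\cdot\min\Big\{\frac{Q_1}{\rho_1},\frac{Q_2}{\rho_2}\Big\}+O(1),
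$$
uniformly in the chattering bounds. This is the asynchronous counterpart of (5). It is necessary as well as sufficient, and its coefficient does not involve the process.

**Remark 5.** If $\eta_2\geq5$, the lower bound in (16) also holds, with a larger $c_0$, for controllers that may skip transmissions. A skipped transmission at a decision slot falls under Step 2, with $J_k=0$.

In Step 3, consider the packets actually sent during the next $q$ slots of type $(0,1)$. If there is at most one, block it, so that the two continuations differ by $e^{\lambda M\Delta}J_k(\infty)$. Otherwise, use the offsets of the first two in place of $L$ and $L'$, and choose between delivering and blocking the first. This costs at most one further DoS pulse per period, which is accounted for at the end of Appendix B.

The converse rests on the fact that a delivery erases every record of earlier deliveries from the actuator. The alternating-bit protocol of Bartlett et al. (1969) keeps just enough of that record.

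**Proposition 3.** *Let Assumptions 1–3 hold. Suppose that each packet carries a bit and that the actuator stores a bit, initially zero. The actuator accepts a delivered packet exactly when the two bits differ, and then flips its own bit. With this modification, $h=\nu+1$ suffices for all $\rho_1,\rho_2<1$ and all known chattering bounds.*

*Proof.* Runs have bounded length (Appendix A), so there is an $N$ such that each channel succeeds in every $N$ consecutive slots. Start each epoch with the listening phase of Section 3.1, sending the bit that the actuator currently stores.

In the next slots $k=0,\dots,N-1$, send the opposite bit, together with $\nu$ inputs that steer $e^{Ak\Delta}z$ to zero and a final zero. Choose these inputs linearly in $z$. Exactly one packet is accepted, so the controller again knows the stored bit. Keep sending that bit for $\nu$ further slots.

The buffer is now empty, and the state is bounded by a constant times $W$. Within the epoch, the state and the packets are bounded by a constant times $\|x^-\|+W$. Stability follows as in Proposition 1. ∎

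## 5. A numerical example

We take the process used by Feng and Tesi (2017b), but measure only its first state:
$$
A=\begin{bmatrix}1&1\\0&1\end{bmatrix},\qquad B=I,\qquad C=\begin{bmatrix}1&0\end{bmatrix},\qquad \Delta=\delta=0.1 .
$$
Assumptions 1 and 2 hold, with $\nu=1$ and $L_0=66$.

Give each channel separately the DoS parameters reported in that paper: $\tau_i=1.2821$, $T_i=1.4430$, $\eta_i=3.1$ and $\kappa_i=0.8442$. Then $\rho_i\approx0.771$ and $Q_i\approx5.04$. The maximum in (6) is attained at $p=q=\kappa_iT_i$, so
$$
H=\frac{2\rho_i-1}{1-\rho_i}\,\kappa_iT_i\approx2.883 .
$$
By (15), a buffer of size $31$ suffices. For comparison, the sufficient size reported there is $50$, for a single DoS signal and full state measurements.

Now multiply all chattering bounds by ten. Then $H\approx28.83$ and $\underline L=261$, and (17) holds. Theorem 2 gives
$$
263\le h^*\le291,
$$
while $Q_i/\Delta\approx504$. If the sensor load is instead reduced to $\rho_1\le0.229$, Corollary 1 shows that $h=3$ suffices, however large the chattering bounds are.

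## 6. Concluding remarks

For the processes and DoS models considered here, the minimal prediction horizon under asynchronous DoS is determined by the network, up to an additive constant. Full state measurements, or acknowledgments carried on the sensor channel, cannot improve its leading term. Under frequency and duration constraints, that term vanishes when $\rho_1+\rho_2\le1$ and otherwise grows with the admissible bursts.

The controller of Section 3 is designed to establish the limit. It uses an exact model, its decoder searches exponentially many histories, and its noise gain can be very large. The best gain achievable with a given horizon remains to be found. So do the exact additive constant and a controller that needs no knowledge of the DoS bounds.

## Appendix A. Proof of Lemma 3

Fix a channel and omit its index. Associate with each slot $k\geq1$ the interval $]t_{k-1},t_k]$. If slot $k$ fails, then either a DoS interval starts in $]t_{k-1},t_k]$, or all of $]t_{k-1},t_k]$ is under DoS. For any set of failed slots $k\geq1$, we therefore have
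$$
\Delta\cdot(\text{number of slots})\le\Delta\cdot(\text{number of DoS starts})+(\text{DoS duration}), \tag{A.1}
$$
where starts and duration are counted in the associated intervals.

By a limiting argument, (4) also holds on intervals closed on the right. Hence a run of $j$ slots that avoids slot $0$ satisfies $j\Delta\le Q$. In particular, all runs have bounded length.

Next, consider a block of consecutive slots $k\geq 1$ of total duration $K(\ell+o)$. Suppose that it contains $K$ disjoint runs of average duration $\ell$. Applying (4) to each run, and also to the whole block, bounds the number of starts within the runs by
$$
\min\Big\{K\eta+\frac{K\ell}{\tau},\ \eta+\frac{K(\ell+o)}{\tau}\Big\}\le K\Big(\frac\ell\tau+\min\Big\{\eta,\frac o\tau\Big\}\Big)+\eta .
$$
The duration obeys the same bound with $(\kappa,T)$ in place of $(\eta,\tau)$. Substituting in (A.1) gives
$$
\ell\le\varphi(o)+Q/K. \tag{A.2}
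$$

Now take a window of slots with no $L$-relay. Define critical slots as in Section 4.3, requiring that the following delivery also lie in the window. Let $s_0<\dots<s_K$ be the critical slots, and suppose that $K\geq1$. For each $j<K$, the slots $s_j+1,\dots,s_{j+1}$ split into three parts:

1. the first $L$ slots, in which both channels fail;
2. the following slots up to and including the last delivery, in which the sensor channel fails;
3. the remaining slots, in which the actuator channel fails.

Let $q$ and $p$ be the average durations of the second and third parts.

On the sensor channel, each first part and the following second part form a run. Applying (A.2) to the block $s_0+1,\dots,s_K$ gives
$$
L\Delta+q\le\varphi_1(p)+Q_1/K .
$$
On the actuator channel, each third part and the following $L$ slots form a run. Applying (A.2) to the block $s_0+L+1,\dots,s_K+L$ gives
$$
L\Delta+p\le\varphi_2(q)+Q_2/K .
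$$
By (6), $L\Delta\le H+\max_iQ_i/K$. Hence $K\le\max_iQ_i/(L\Delta-H)$.

Finally, choose $N'$ such that each channel succeeds in every $N'$ consecutive slots. Any $2N'$ consecutive slots of the window contain a sensor success followed by a delivery, and therefore a critical slot. The length of the window is thus bounded independently of the pattern. ∎

## Appendix B. Proof of Lemma 4

Omit the channel index and rescale time so that $\Delta=1$. Put
$$
f=1/\tau,\qquad g=1/T,\qquad \bar\eta=\min\{\eta,fo\},\qquad\bar\kappa=\min\{\kappa,go\}.
$$
The hypotheses give $\bar\eta,\bar\kappa\ge3$ and $(1-f-g)\ell\le(\bar\eta-3)+(\bar\kappa-3)$. We can therefore choose $\alpha\in[f,1-g]$ such that
$$
(\alpha-f)\ell\le\bar\eta-3,\qquad(1-\alpha-g)\ell\le\bar\kappa-3. \tag{B.1}
$$

In each run, let the $j$-th failure start a new DoS interval if $\lceil\alpha j\rceil>\lceil\alpha(j-1)\rceil$. Otherwise, let it extend the current interval by one time unit. The first failure always starts an interval.

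This produces closed intervals, possibly single points, with integer endpoints. To give them the form required in Section 2.3, lengthen the $r$-th interval by $(1-g)2^{-r}$, for $r\geq1$, and remove its right endpoint. The total added length is at most $1-g$. Exactly the prescribed transmissions fail.

Any $j$ consecutive failures of a run include at most $\alpha j+1$ starts and at most $(1-\alpha)j+1$ extensions. If they form an initial part of the run, they include at most $(1-\alpha)j$ extensions.

Consider an interval $[t',t]$. If it contains no failed transmission, then it contains no start and at most two units of DoS, so (4) holds. Otherwise, suppose that it contains $S$ failures, belonging to $K\ge1$ groups. Then
$$
S\le K\ell,\qquad t-t'\ge S+(K-1)o-1 .
$$

There are at most $\alpha S+2K$ starts. By (B.1),
$$
n(t',t)-f(t-t')\le K(\bar\eta-1)-(K-1)\bar\eta+f\le\eta .
$$

Only the first run can be cut on the left, so there are at most $(1-\alpha)S+1$ extensions. The duration exceeds this number by at most $1+(1-g)$, which accounts for an extension cut at $t$ and for the added lengths. Hence
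$$
|\Xi(t',t)|-g(t-t')\le K(\bar\kappa-3)-(K-1)\bar\kappa+3\le\kappa .
$$
This proves (4). ∎

For Remark 5, we must allow one further pulse in each gap between groups. These pulses add no duration and at most $K+1$ starts. It suffices to require $\bar\eta\geq5$ and to replace $\bar\eta-3$ by $\bar\eta-5$ in (B.1). For $K\geq1$ the frequency excess is then at most $\bar\eta-2K+1+f\le\eta$, and for $K=0$ it is at most one. In Theorem 2, this replaces $6$ by $8$ in $\underline L$, and $3$ by $5$ in (17).
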